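# On the Limits of Sequential Testing with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of sparse support recovery depends on the memory kept for each component. Suppose each of $n$ components is summarized by a register with $w$ states, whose update rule may change with time, and $s$ components are to be found. Every sequential procedure needs on the order of $\log s\,(1+w^{-1}\log\log s)$ measurements per dimension, and every non-sequential procedure needs on the order of $\log n\,(1+w^{-1}(\log s+\log\log n))$. A procedure termed *nested thresholding* attains both bounds once $w$ exceeds a multiple of $\log^* n$. For fixed $w$, a further factor, a logarithm iterated $w\pm O(1)$ times, is necessary and sufficient. If components may idle and later resume, a constant number of states removes the penalty. The same analysis gives the order of the best error exponent in Cover's 1969 model of hypothesis testing with finite memory and a clock.

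## I. Introduction

A search for a few unusual elements among very many consumes two resources: the measurements taken of each element, and the storage that records what they showed. The limits on the first are well understood. This paper finds the rate at which one can be traded for the other.

Let $\mathcal S\subset\{1,\dots,n\}$ be an unknown set of size $s$. The $j$th measurement of component $i$ is

$$
y_{i,j}\sim\begin{cases} f_0 & i\notin\mathcal S\\ f_1 & i\in\mathcal S,\end{cases} \tag{1}
$$

independently over $i$ and $j$. We wish to recover $\mathcal S$ exactly with an average of $m$ measurements per component.

A *non-sequential* procedure needs $m$ of order $\log n$. Malloy and Nowak [1]–[3] showed that the threshold for coordinate-wise *sequential* procedures is $\log s/D(f_0\|f_1)$ (see also [4], [5]). Their sequential thresholding approaches this limit although it forgets its data after every pass. Within a pass, however, it accumulates a statistic whose range grows with the size of the problem. We ask how much a procedure must remember.

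Testing with finite memory has a long history, surveyed in [6]. With a time-invariant rule and bounded likelihood ratios, the error cannot tend to zero [7]. Cover [8] showed that a clock changes this, and Koplowitz [9] showed that three states then suffice for coins. The finite-sample problem was taken up in [10]. It is equivalent to detection in a tandem of sensors with $w$-ary messages. The closest earlier result is that of Tay, Tsitsiklis and Win [11]: for $w=2$ and finite divergences, the error after $M$ samples is $\Omega(e^{-cM^d})$ for every $d>1/2$. To our knowledge, the optimal rate for larger $w$ was unknown. Work on the coin problem [12], [13] treats a different limit, in which the hypotheses approach each other and the error is fixed.

Our contributions are *1)* a procedure that works with very small registers, *2)* a matching necessary condition for every finite-state sequential procedure, and *3)* the corresponding law for non-sequential procedures and for a single hypothesis test. Table I collects the results for support recovery.

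**Table I.** Order of the number of measurements per dimension with $w$ states per component

| Procedure | Necessary for every $w$ | Sufficient when |
|---|---|---|
| Non-sequential | $\log n\left(1+\dfrac{\log s+\log\log n}{w}\right)$ | $w\ge 2\log^* n+C$ |
| Sequential | $\log s\left(1+\dfrac{\log\log s}{w}\right)$ | $w\ge 2\log^* s+C$ |
| Sequential with idling | $\log s$ | $w\ge C$ |

Two consequences stand out. First, sequential sampling saves memory as well as measurements. To within an additive constant, $\log_2\log\log s$ bits per component are necessary and sufficient for $m=O(\log s)$, whatever the dimension.

Second, the first two rows come from one law. A test with error probabilities $e^{-a}$ and $e^{-b}$, where $a\le b$, needs on the order of

$$
b+\frac{b\,(a+\log b)}{w}
$$

samples. In particular, when $2\log^*M+C\le w\le M$, the smallest error after $M$ samples is $e^{-\Theta(\sqrt{wM})}$.

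Our construction uses alternating AND/OR amplification, which goes back to Moore and Shannon [14] (see also [15]). Its implementation with few states is familiar from the coin problem [12]. A lower bound proportional to $ab$ appears in [14] for relay networks, and a potential function is used in [16] for deterministic counting with few states. Our lower bound covers arbitrary randomized, time-varying machines. It follows the area under the logarithm of the Bayes risk as the prior varies.

## II. Problem Formulation

The densities $f_0\ne f_1$ are fixed, known, and have the same support. We assume that

$$
Z=\log\frac{f_0(y)}{f_1(y)}
$$

has a finite second moment under both. This covers, for example, Gaussian observations and finite alphabets. Write $\mathbb P_0,\mathbb E_0$ and $\mathbb P_1,\mathbb E_1$ for probability and expectation under $f_0$ and $f_1$, and set $D=D(f_0\|f_1)=\mathbb E_0Z$.

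The letters $c$ and $C$ denote positive constants that depend only on $f_0,f_1$ and may change from line to line. We write $\log^{(k)}$ for the $k$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*x$ for the least $k$ with $\log^{(k)}x=1$. Throughout, $s\le n/2$ and $s\to\infty$. Unless it is said to be fixed, $w$ may vary with $n$ and $s$.

As in [1], one rule is applied separately to every component. If $\alpha$ and $\beta$ are its false positive and false negative probabilities, the family wise error rate is

$$
\mathbb P(\mathcal E)=1-(1-\alpha)^{n-s}(1-\beta)^s. \tag{2}
$$

### A. Measurement procedures

**Definition II.1.** *Finite-state test.* A $w$-state test of length $M$ starts in a fixed state $x_0$. At time $j$ it moves to a state $x_j\in\{1,\dots,w\}$, which is an arbitrary function of $j$, $x_{j-1}$, the measurement $y_j$, and fresh random bits. Its decision, 0 or 1, is a function of $x_M$. The test has *levels* $(a,b)$ if

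$$
\mathbb P_0(\text{decide }1)\le e^{-a},\qquad \mathbb P_1(\text{decide }0)\le e^{-b}.
$$

The least length of such a test is denoted $M_w(a,b)$.

Our assumptions are symmetric in $f_0$ and $f_1$. Hence the bounds on the order of $M_w(a,b)$ below also hold for $M_w(b,a)$.

**Definition II.2.** *Non-sequential procedure.* A $w$-state test of length $m$ is applied to every component.

**Definition II.3.** *Sequential procedure.* The state evolves as in Definition II.1, with no fixed length. Two of the $w$ states are terminal and carry the labels 0 and 1. A component is measured until it enters one of them.

Thus, as in sequential thresholding and the sequential probability ratio test (SPRT), measurement of a component does not resume once it has ceased. Section IV-C lifts this restriction.

### B. Measurement Budget

Let $N$ be the number of measurements taken of a component. A procedure has budget $m$ if

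$$
(n-s)\,\mathbb E_0N+s\,\mathbb E_1N\le nm. \tag{3}
$$

## III. Nested Thresholding

The outer loop follows sequential thresholding: each pass discards a constant fraction of the remaining null components. The levels increase from pass to pass, as in [3]. Memory is saved inside each pass, where the test is built from shorter tests of the same kind.

> **Nested Thresholding** (applied to each component)
>
> input: $b=\log s+\log\log s$, $\ a=b+\log(n/s)$, $\ K=\lceil\log(n/s)\rceil$
>
> **for** $k=1,2,\dots$
>
> - **discard:** run a test with levels $(1,b+k)$; if it decides 0, stop with label 0
> - **confirm:** if $k>K$, run a test with levels $(a+k,1)$; if it decides 1, stop with label 1
>
> output: $\hat{\mathcal S}$, the components with label 1

Every test uses fresh measurements. The procedure needs two more states than its largest test.

### A. Example of Nested Thresholding

Let $f_0$ and $f_1$ be coins with biases $2/3$ and $1/3$. A majority vote over $O(\ell)$ tosses has levels $(\ell,\ell)$ and uses $O(\ell)$ states.

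Arrange such votes in $J_1$ rows of $J_2$ votes each. A row *passes* if some vote in it decides 0, and the component is discarded if every row passes. This takes only two more states, one meaning that the current row has passed and one meaning that an earlier row failed.

A null component survives with probability at most $J_1e^{-J_2\ell}$. A component of $\mathcal S$ is discarded with probability at most $(J_2e^{-\ell})^{J_1}$. If $2\log J_2\le\ell\le\log b$, we obtain levels $(1,b)$ with $J_1$ of order $b/\ell$ and $J_2$ of order $(\log b)/\ell$. The length is then of order $(b\log b)/\ell$. When the register is too small for such a vote, each vote is replaced by an array of its own.

### B. Details of Nested Thresholding

Suppose a test has levels $(a,b)$. Run it $J$ times and decide 0 only if every run decides 0. The result has levels $(a-\log J,\,Jb)$. It needs one extra state, which records that some run decided 1. The mirror operation gives levels $(Ja,\,b-\log J)$, also with one extra state.

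We start from one of two tests with levels $(\ell,\ell)$, where $\ell\ge1$. Let $B=\{f_0>f_1\}$, $p=\mathbb P_0(B)$ and $q=\mathbb P_1(B)$, so that $p>q>0$.

- The *counting test* compares the fraction of measurements in $B$ with $(p+q)/2$. By Hoeffding's inequality, length $C\ell$ and $C\ell$ states suffice.
- The *run test* (cf. [8], [9]) takes $\lceil \ell p^{-k}\rceil$ blocks of $k=\lceil C\ell\rceil$ measurements, and decides 0 if some block lies entirely in $B$. Its errors are at most $e^{-\ell}$ and $2\ell(q/p)^k\le e^{-\ell}$. It has three states and length at most $e^{C\ell}$.

**Lemma III.1.** *Nested tests.* Let $1\le a\le b$, with $b$ sufficiently large.

(i) If $w\ge2\log^*b+C$, then $M_w(a,b)\le C\big(b+b(a+\log b)/w\big)$.

(ii) If $w\ge7$, then $M_w(a,b)\le C\,b\,(a+\log b)\,\log^{(w-6)}(a+\log b)$.

*Proof.* Fix $\ell\in[64,b]$ and define

$$
v_0=b,\qquad v_1=\max\{\ell,\,a+\log b\},\qquad v_{i+1}=\max\{\ell,\,(\log v_i)^2\}\quad(i\ge1).
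$$

Let $k\ge1$ be the first index with $v_k=\ell$. Then $v_{k+1}=\ell$ as well. Put $z_i=v_{i+1}-\log v_i$, and note that $z_0\ge a$.

We construct tests $T_k,\dots,T_0$ such that $T_i$ has level $v_i$ for one type of error and level $z_i$ for the other. Let $T_k$ be a test with levels $(\ell,\ell)$. Form $T_{i-1}$ from $J_i=\lceil v_{i-1}/z_i\rceil$ runs of $T_i$, combined so as to multiply the level $z_i$. That level becomes at least $v_{i-1}$. Since $J_i\le v_{i-1}$, the other level is at least $v_i-\log v_{i-1}=z_{i-1}$. The levels of $T_k$ are symmetric, so we can orient the construction to give $T_0$ levels $(a,b)$. It uses $k$ more states than $T_k$.

For $i\ge1$ we have $\log v_i\le\sqrt{v_{i+1}}$, so

$$
J_i\le\frac{v_{i-1}}{v_{i+1}}\cdot\frac{1+v_{i+1}/v_{i-1}}{1-v_{i+1}^{-1/2}}.
$$

The first factors telescope. For the second factors, note that $v_{i+1}/v_{i-1}\le2v_{i+1}/v_i\le 2$, and that $v_{i+1}=(\log v_i)^2\le v_i/2$ for $1\le i\le k-2$. Hence $\sum_i v_{i+1}/v_{i-1}$ and $\sum_i v_{i+1}^{-1/2}$ are bounded by an absolute constant. It follows that

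$$
\operatorname{length}(T_0)\le C\,\frac{v_0v_1}{\ell^2}\,\operatorname{length}(T_k). \tag{4}
$$

Since $\log(64t^2)\le8\log^{(1)}t$ for $t\ge1$, induction also gives

$$
v_{i+1}\le\max\{\ell,\ 64(\log^{(i)}v_1)^2\}. \tag{5}
$$

For (i), take the counting test with $\ell=\min\{b,cw\}$, where $c$ is small enough that it uses at most $w/2$ states. By (5), $k\le\log^*b+2\le w/2$. Now (4) gives the claim.

For (ii), take the run test with $\ell=64\big(\log^{(w-4)}(a+\log b)\big)^2$. By (5), $k\le w-3$. With $X=\log^{(w-6)}(a+\log b)$, the run test has length at most $\exp\big(C(\log^{(2)}X)^2\big)\le CX$. Again (4) gives the claim. ∎

To reach the constant $1/D$, we use a quantized form of Page's cumulative sum [17] on the first pass.

**Lemma III.2.** *An efficient first pass.* For each $\epsilon>0$ there is a $C_\epsilon$ such that, for all large $b$, some test with at most $C_\epsilon\log b$ states has levels $(2\log b,\,b)$ and length at most $(1+\epsilon)b/D$.

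*Proof.* For small $\delta>0$, let $Z'$ be $Z$ clipped to $[\log\delta,-\log\delta]$, and let $\xi=\lfloor Z'/\delta\rfloor-1$. Since $\mathbb E_1e^Z=1$,

$$
\mathbb E_1e^{\delta\xi}\le e^{-\delta}(1+\delta)\le1.
$$

Also $\delta\,\mathbb E_0\xi\to D$ as $\delta\to0$. Fix $\delta$ and an integer $r<\mathbb E_0\xi$ with $\delta r\ge D/(1+\epsilon/2)$.

Set $U_0=0$ and $U_j=\max\{0,\,U_{j-1}+r-\xi_j\}$. Decide 1 if $U_j\ge W$ for some $j\le M=\lfloor(1+\epsilon)b/D\rfloor$, and decide 0 otherwise. This takes $W+1$ states.

The variable $r-\xi$ is bounded and has negative mean under $f_0$, so $\mathbb E_0e^{t(r-\xi)}\le1$ for some $t>0$. Apply the maximal inequality for nonnegative supermartingales from each starting time. The false positive probability is at most $Me^{-tW}$, which is at most $b^{-2}$ for a suitable $W=O(\log b)$.

A decision of 0 implies $\sum_{j\le M}\xi_j\ge Mr-W$. Under $f_1$ this has probability at most $e^{-\delta(Mr-W)}$, which is at most $e^{-b}$ for large $b$. ∎

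### C. Measurement Budget

Suppose tests with levels $(1,2b)$ and $(2b,1)$ are available, each taking at most $\Lambda\ge1$ measurements in expectation under either distribution. When the algorithm calls for a level $b+t$ with $t\le b$, use one of these. When $t>b$, use the seven-state test of Lemma III.1(ii), whose length is at most $Ct^2$.

Since $a+k\le b+2k$ for $k>K$, pass $k$ costs at most $2\Lambda+Ck^2$. A null component reaches pass $k$ with probability at most $e^{1-k}$. A component of $\mathcal S$ reaches pass $K+k$ with probability at most $e^{1-k}$. Thus $\mathbb E_0N\le C\Lambda$ and $\mathbb E_1N\le CK^3\Lambda$. As $K^3s/n$ is bounded, (3) holds with

$$
m\le C\Lambda. \tag{6}
$$

Suppose instead that the first pass uses a test with false positive probability at most $1/b$ and expected cost at most $\Lambda_1$ under either distribution. The same calculation gives

$$
m\le\Lambda_1+C\Lambda\left(\frac1b+\frac{K^3s}{n}\right). \tag{7}
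$$

The expression in parentheses tends to zero when $s=o(n)$.

### D. Ability of Nested Thresholding

**Theorem III.3.** *Ability of nested thresholding.* For large $s$, nested thresholding with $w$ states achieves $\mathbb P(\mathcal E)\le2/\log s$ with the following budgets.

(i) If $w\ge2\log^*s+C$, then
$$
m\le C\log s\left(1+\frac{\log\log s}{w}\right).
$$

(ii) If $w\ge9$, then $m\le C\log s\cdot\log\log s\cdot\log^{(w-6)}s$.

(iii) If $s=o(n)$ and $w\ge C_\epsilon\log\log s$, then
$$
m\le(1+\epsilon+o(1))\,\frac{\log s}{D(f_0\|f_1)}.
$$

*Proof.* Summing over the passes gives $\alpha\le e^{-a}$ and $\beta\le e^{-b}$. Hence $\mathbb P(\mathcal E)\le n\alpha+s\beta\le2/\log s$. Parts (i) and (ii) follow from (6) and Lemma III.1 with $w-2$ states. In (iii), Lemma III.1(i) gives $\Lambda=O(b)$. Use Lemma III.2 on the first pass and apply (7). ∎

## IV. Lower Bound on Sequential Procedures

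We now show that no choice of update rules improves the order of these budgets, apart from a shift of $w$ in part (ii). We then consider idling, and compare with earlier procedures.

### A. Limitation of any sequential procedure

The central result concerns a single test.

**Theorem IV.1.** *Limitation of any finite-state test.* Let $1\le a\le b$.

(i) If $b\ge C$, then for every $w\ge2$,
$$
M_w(a,b)\ge c\left(b+\frac{b\,(a+\log b)}{w}\right).
$$

(ii) For each fixed $w\ge 2$ and all sufficiently large $b$,
$$
M_w(a,b)\ge c\,b\,(a+\log b)\,\log^{(w+2)}b.
$$

The proof is in Section IV-B. Its consequence for support recovery is as follows.

**Theorem IV.2.** *Limitation of sequential testing.* Consider any sequential procedure with $w$ states. If

$$
m\le c\log s\left(1+\frac{\log\log s}{w}\right),
$$

then $\mathbb P(\mathcal E)\to1$. For fixed $w$, the same conclusion holds if $m\le c\log s\cdot\log\log s\cdot\log^{(w+3)}s$.

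*Proof.* By (3), $\mathbb E_0N\le2m$, so $\mathbb P_0(N>20m)\le1/10$. Stop the procedure at time $\lfloor20m\rfloor$, and decide 0 exactly when it is in the terminal state labeled 0.

If $\alpha\le1/4$ and $\beta\le s^{-1/2}$, this is a $w$-state test with levels $(1,\frac12\log s)$. For small $c$ this contradicts Theorem IV.1. Hence $\alpha>1/4$ or $\beta>s^{-1/2}$. In either case (2) gives $\mathbb P(\mathcal E)\ge1-e^{-\sqrt s}$ for large $s$. ∎

### B. Proof of Theorem IV.1

We track the Bayes risk of the current state as a function of the log prior odds. On a logarithmic scale its graph resembles a staircase with at most $w$ corners. One measurement adds a bounded area at each corner, and an accurate test requires a large area.

Fix a $w$-state test of length $M$ with levels $(a,b)$.

**Step 1: the risk profile.** At time $j$, let $p_x$ and $q_x$ be the probabilities of state $x$ under $f_0$ and $f_1$. They vanish together, and we ignore the states where they do. Call $\lambda_x=\log(p_x/q_x)$ the *position* of $x$. For real $\theta$, set

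$$
r_x(\theta)=\min\{p_x,\,e^\theta q_x\},\qquad R_j(\theta)=\sum_x r_x(\theta).
$$

Then $R_j(\theta)$ is the minimum of $\mathbb P_0(\text{decide }1)+e^\theta\,\mathbb P_1(\text{decide }0)$ over decisions based on $x_j$. It is nondecreasing in $\theta$, and

$$
R_j(\theta)\le R_0(\theta)=\min\{1,e^\theta\},\qquad R_M(\theta)\le e^{-a}+e^{\theta-b}. \tag{8}
$$

The effect of $k$ measurements is described by

$$
h_k(u)=1-\frac{\int\min\{f_0^{\otimes k},\,e^uf_1^{\otimes k}\}}{\min\{1,e^u\}}.
$$

Let $Z_k$ be the sum of $k$ independent copies of $Z$. Then $h_k(u)=\mathbb E_0(1-e^{u-Z_k})_+$ for $u\ge0$, and $h_k(u)=\mathbb E_1(1-e^{Z_k-u})_+$ for $u\le0$. The second moment assumption gives

$$
0\le h_k(u)\le Ck^2/u^2,\qquad h_1(u)\le h_1(0)<1. \tag{9}
$$

Take times $j'<j\le j'+k$, and let $x$ range over the states at time $j'$. Consider the decision rule that attains $R_j(\theta)$. Given $x_{j'}=x$, it is a randomized test on at most $k$ fresh measurements, with some false positive and false negative probabilities $\alpha_x,\beta_x$. Therefore

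$$
R_j(\theta)-R_{j'}(\theta)=\sum_x\big(t_x(\theta)-r_x(\theta)\big),\qquad t_x(\theta)=p_x\alpha_x+e^\theta q_x\beta_x. \tag{10}
$$

Comparing with the optimal test on $k$ measurements,

$$
t_x(\theta)\ge r_x(\theta)\big(1-h_k(\theta-\lambda_x)\big). \tag{11}
$$

**Step 2: the area that must be gained.** Put $\zeta=b^{-3/2}$. For large $b$ we construct at most $b^{0.1}$ disjoint intervals $I$, each of length at least $b^{0.9}/3$ and of total length at most $2b$. Each interval carries a constant $\kappa_I$. On $I$, the functions $g_j=R_j-\kappa_I$ will be positive and have two properties.

*(P1)* For each $I$ and $j$, the states at time $j$ can be divided into *near* and *far* states so that, on $I$,

$$
g_j=d+\sum_{x\text{ near}}r_x
$$

with a constant $d\ge0$, and

$$
\sum_{x\text{ far}}r_x(\theta)\,h_k(\theta-\lambda_x)\le\zeta\, g_j(\theta)\qquad\text{for all }k\le b^{0.01}.
$$

*(P2)* The total gain satisfies

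$$
G:=\sum_I\ \max_{0\le j\le M}\int_I\log\frac{g_0}{g_j}\,d\theta\ \ge\ c\,b\,(a+\log b).
$$

*Case $a\ge\log b$.* Take the single interval $I=[-a,b]$, with $\kappa_I=0$ and every state near. Let $a'=a-\log2$ and $b'=b-\log2$. By (8),

$$
\log(g_0/g_M)\ge\big(\min\{a',\ b',\ a'+\theta,\ b'-\theta\}\big)_+.
$$

The right side has integral $a'b'$, which proves (P2).

*Case $a<\log b$.* Here $\kappa_I$ serves to remove the null probability that has been left far behind. Let $\rho(\theta)=\min_{j\le M}R_j(\theta)$. This function is nondecreasing, and $\rho(2b/3)\le1/2$ by (8).

Set $Q=\lfloor b^{0.1}\rfloor$ and $L=b/(3Q)$. Divide $[0,2b/3]$ into $Q$ intervals of length $2L$. On at least half of them, $\rho$ increases by at most $1/Q$. For each such interval $[\theta_0-L,\theta_0+L]$, take

$$
I=[\theta_0,\ \theta_0+L],\qquad\kappa_I=\rho(\theta_0-L)-1/Q.
$$

On $I$ we have $g_0\ge1/2$. At the time $j$ that attains $\rho(\theta_0+L)$, we have $g_j\le2/Q$ throughout $I$. Hence $G\ge(QL/2)\log(Q/4)\ge cb\log b$, which proves (P2).

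Call $x$ far if $\lambda_x<\theta_0-L/2$. A far state has $r_x=p_x$ on $I$, so $d=\sum_{\text{far}}p_x-\kappa_I$. The near states contribute at most $e^{-L/2}$ to $R_j(\theta_0-L)$. Thus

$$
d\ge R_j(\theta_0-L)-e^{-L/2}-\rho(\theta_0-L)+\frac1Q\ge\frac1{2Q}.
$$

By (9), the sum over far states in (P1) is at most $Ck^2/L^2$. For $k\le b^{0.01}$ this is at most $\zeta/(2Q)$, which proves (P1).

**Step 3: proof of (i).** By (10), (11) and (P1), whenever $j'<j\le j'+k$ and $k\le b^{0.01}$,

$$
\frac{g_j(\theta)}{g_{j'}(\theta)}\ge1-\max_x h_k(\theta-\lambda_x)-\zeta, \tag{12}
$$

where $x$ ranges over the states at time $j'$. For $k=1$ the right side is bounded away from zero, so

$$
\Big(\log\frac{g_{j-1}(\theta)}{g_j(\theta)}\Big)_+\le C\Big(\sum_xh_1(\theta-\lambda_x)+\zeta\Big).
$$

The function $h_1$ is integrable by (9), the sum has at most $w$ terms, and the intervals are disjoint. Integrating and summing over time gives, for all $j'<j$,

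$$
\sum_I\int_I\Big(\log\frac{g_{j'}}{g_j}\Big)_+d\theta\ \le\ \sum_{i=j'+1}^{j}\sum_I\int_I\Big(\log\frac{g_{i-1}}{g_i}\Big)_+d\theta\ \le\ Cw\,(j-j'). \tag{13}
$$

In particular $G\le CwM$, so (P2) gives $M\ge cb(a+\log b)/w$. The data processing inequality also gives $MD\ge(1-e^{-1})b-\log2$. Together these prove (i).

**Step 4: a fixed number of states gains area more slowly.** Fix $w$ and define

$$
\epsilon=\frac1{\log^{(w+2)}b},\qquad\sigma_1=\frac1\epsilon,\qquad\sigma_{i+1}=\exp(\sigma_i^8).
$$

All inequalities below hold once $b$ is large in terms of $w$. We have $\log(100\sigma_{i+1}^8)\le100\sigma_i^8$, and therefore

$$
\log^{(w+1)}\big(\sigma_{w+2}^{100}\big)\le100\sigma_1^8<e^{\sigma_1}=\log^{(w+1)}b.
$$

Thus $\sigma_{w+2}\le b^{0.01}$.

*Claim.* For each $j\ge1$ there is an integer $k\in[1,b^{0.01}]$ such that, with $j'=\max\{0,j-k\}$ and $\Delta=\log(g_{j'}/g_j)$,

$$
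\sum_I\Big(\int_I\Delta\,d\theta\Big)_+\le\epsilon k. \tag{14}
$$

To prove the claim, cut the intervals into *pieces* at the positions of the states at time $j$. An interval with $v$ cuts has $v+1$ pieces, one of which has length at least $b^{0.9}/(3w+3)\ge\sigma_{w+2}$. So at most $w$ pieces in all are shorter than $\sigma_{w+2}$. One of the $w+1$ ranges $(\sigma_i,\sigma_{i+1})$, $1\le i\le w+1$, therefore contains the length of no piece. For that $i$, put

$$
\sigma=\sigma_i,\qquad k=\lceil\sigma^4\rceil,\qquad\gamma=\epsilon^3,\qquad\tau=e^{-2k/\gamma}.
$$

Since $k/\gamma\le2\sigma^7$, we have $k\le w\tau^{-3}\le\sigma_{i+1}\le b^{0.01}$. Every piece is thus either *short*, of length at most $\sigma$, or *long*, of length at least $w\tau^{-3}$.

We first show that if $\Delta(\theta_1)>4\gamma$ at some point $\theta_1$ of a long piece of $I$, then $\int_I\Delta\le0$.

A single decision rule attains $R_j$ throughout the piece, so $\alpha_x$ and $\beta_x$ in (10) are constant there. Call a state $x$ at time $j'$ *mixed* if it is near and $\min\{\alpha_x,\beta_x\}\ge\tau$. If $\alpha_x<\tau$, a change of measure gives

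$$
1-\beta_x\le e^{k/\gamma}\alpha_x+\mathbb P_1(Z_k<-k/\gamma)\le e^{-k/\gamma}+C\gamma^2\le\gamma.
$$

Likewise, $\beta_x<\tau$ implies $\alpha_x\ge1-\gamma$. So a near state that is not mixed has $t_x\ge(1-\gamma)r_x$.

At $\theta_1$ we have $g_j\le(1-3\gamma)g_{j'}$. The far states and the near states that are not mixed account for at most $(\zeta+\gamma)g_{j'}\le 2\gamma g_{j'}$ of this decrease. Hence

$$
\sum_{x\text{ mixed}}r_x(\theta_1)\ge\gamma\,g_{j'}(\theta_1).
$$

For every $\theta$ in the piece, it follows that

$$
\sum_{x\text{ mixed}}\max\{p_x,e^\theta q_x\}\ \ge\ \max\{1,e^{\theta-\theta_1}\}\sum_{x\text{ mixed}}r_x(\theta_1)\ \ge\ \gamma\,g_{j'}(\theta). \tag{15}
$$

The last step uses $g_{j'}(\theta)\le\max\{1,e^{\theta-\theta_1}\}\,g_{j'}(\theta_1)$, which follows from (P1).

Now let $\theta$ lie in the piece, at distance at least $1/\tau$ from every position at time $j'$. A mixed state then satisfies

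$$
t_x-r_x\ge(\tau-e^{-1/\tau})\max\{p_x,e^\theta q_x\}\ge\frac\tau2\max\{p_x,e^\theta q_x\}.
$$

Use (15) for the mixed states, and (9), (11) and (P1) for the others. Since $\zeta\le\tau^2$, we obtain

$$
\frac{g_j(\theta)}{g_{j'}(\theta)}\ge1+\frac{\gamma\tau}2-Ck^2\tau^2-\zeta\ge e^{\tau^2}.
$$

So $\Delta\le-\tau^2$ on a set of measure at least $w\tau^{-3}-2w/\tau\ge w\tau^{-3}/2$. The negative part of $\Delta$ therefore has integral at least $w/(2\tau)$ over $I$. By (13), its positive part has integral at most $Cwk$, which is smaller. Thus $\int_I\Delta\le0$.

It remains to bound the contribution of the intervals in which $\Delta\le4\gamma$ on every long piece. On those long pieces, (9) and (12) give

$$
\Delta(\theta)\le\sum_x\min\Big\{4\gamma,\ \frac{Ck^2}{(\theta-\lambda_x)^2}\Big\}+2\zeta.
$$

Together they contribute at most $Cwk\sqrt\gamma+1$.

By (P1), the slopes of $\log g_j$ and $\log g_{j'}$ lie in $[0,1]$, so $\Delta$ is 1-Lipschitz on each interval. Every interval contains a long piece, and the short pieces have total length at most $w\sigma$. Hence $\Delta\le4\gamma+w\sigma$ on the short pieces of these intervals, and they contribute at most $2w^2\sigma^2$.

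Finally, $k\ge\sigma^2/\epsilon^2$ and $\sqrt\gamma=\epsilon^{3/2}$, so

$$
Cwk\sqrt\gamma+1+2w^2\sigma^2\le\epsilon k.
$$

This proves the claim.

**Step 5: proof of (ii).** Start at $j=M$ and apply the claim repeatedly, moving backwards to time 0. This divides time into blocks whose values of $k$ sum to at most $M+b^{0.01}$. For each $I$, the maximum in (P2) is reached after some complete blocks and part of one more. By (13), the partial block contributes at most $Cwb^{0.01}$. There are at most $b^{0.1}$ intervals, so (14) gives

$$
G\le\epsilon M+Cwb^{0.11}.
$$

With (P2), this yields $M\ge cb(a+\log b)/\epsilon$, which is (ii). ∎

### C. Procedures that may idle

Suppose that at each time $j$ a procedure may designate some states as *idle*. A component in an idle state is not measured at that time and is not charged in (3), but the clock advances. Theorem IV.2 still applies to the elapsed time. The number of measurements, however, can be much smaller.

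**Theorem IV.3.** *Idling removes the penalty.* With idling, a constant number of states suffices for $\mathbb P(\mathcal E)\to0$ with $m\le C\log s$. If $s=o(n)$, then for each $\epsilon>0$, a number of states depending only on $\epsilon,f_0,f_1$ suffices with

$$
m\le(1+2\epsilon+o(1))\,\frac{\log s}{D(f_0\|f_1)}.
$$

*Proof.* Fix a large constant $b_0$, depending on $\epsilon$. For large $v$ we construct a test with levels $(2\log v,\,v)$.

An *epoch* consists of trials $0,1,\dots,J$, where $J=\lceil3\log v\rceil$. Trial 0 is the test of Lemma III.2 with levels $(2\log b_0,b_0)$. Trial $i\ge1$ is a seven-state test with levels $(1,b_0+i)$ and length at most $C(b_0+i)^2$. As soon as a trial decides 0, the epoch passes and the component idles until the epoch's scheduled end.

Under $f_1$, an epoch passes with probability at most $e^{1-b_0}$. Under $f_0$, it fails with probability at most $e^{-J}$, and its expected cost is at most

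$$
\frac{(1+\epsilon)b_0}{D}+b_0^{-2}\sum_{i\ge1}e^{1-i}\,C(b_0+i)^2\le\frac{(1+\epsilon)b_0}{D}+C.
$$

Run $\lceil v/(b_0-1)\rceil$ epochs and decide 0 if all of them pass. After a failed epoch, idle to the end and decide 1. This test has the required levels, and its number of states does not depend on $v$. Its expected cost under $f_0$ is at most $(1+2\epsilon)v/D$. Under $f_1$ it runs at most two epochs on average, at cost $O(\log^3v)$.

Interchanging $f_0$ and $f_1$ gives the confirming tests. Hence $\Lambda=O(b)$ in Section III-C, and (6) and (7) complete the proof. ∎

### D. Comparison with the SPRT and Sequential Thresholding

Consider again the coins of Section III-A. The SPRT follows a random walk between barriers at distances of order $\log s$ and $\log n$, so it uses on the order of $\log n$ states. Sequential thresholding as given in [1] counts heads within a pass, and uses on the order of $\log s+\log\log n$ states.

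By Theorem III.3(iii), when $s=o(n)$ the optimal budget $(1+o(1))\log s/D$ is already attained if $w/\log\log s\to\infty$. By Theorem IV.2, if $w/\log\log s\to0$, every reliable procedure without idling exceeds that budget by an unbounded factor.

## V. Limitation of Non-Sequential Methods

A sequential procedure controls its two error probabilities with separate tests. A non-sequential procedure must make both small in a single test, and so pays for the product of the two levels.

**Theorem V.1.** *Limitation of non-sequential testing.* Any non-sequential procedure with $w$ states and

$$
m\le c\log n\left(1+\frac{\log s+\log\log n}{w}\right)
$$

has $\mathbb P(\mathcal E)\to1$. If $w\ge2\log^*n+C$, the same expression with $C$ in place of $c$ suffices for $\mathbb P(\mathcal E)\to0$.

*Proof.* By Theorem IV.1(i), with the hypotheses interchanged, no test of this length has levels $(\frac12\log n,\frac12\log s)$. Hence $\alpha>n^{-1/2}$ or $\beta>s^{-1/2}$, and (2) tends to one. Conversely, Lemma III.1(i) with levels $(2\log n,2\log s)$ gives $\mathbb P(\mathcal E)\le1/n+1/s$. ∎

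The same bounds apply directly to the model of [8]–[11].

**Theorem V.2.** *Hypothesis testing with finite memory and a clock.* Consider $w$-state tests of length $M$, with $M$ large. Let $P^*$ be the infimum of $\max\{\alpha,\beta\}$, and let $\beta^*$ be the infimum of $\beta$ subject to $\alpha\le1/e$. If $w\ge2\log^*M+C$, then

$$
\log\frac1{P^*}=\Theta\Big(\min\big\{M,\sqrt{wM}\big\}\Big),\qquad\log\frac1{\beta^*}=\Theta\Big(\min\Big\{M,\frac{wM}{\log M}\Big\}\Big).
$$

The upper bounds on these two quantities hold for every $w\ge2$. For each fixed $w\ge7$,

$$
c\sqrt{\frac{M}{\log^{(w-6)}M}}\ \le\ \log\frac1{P^*}\ \le\ C\sqrt{\frac{M}{\log^{(w+2)}M}}.
$$

*Proof.* Apply Lemma III.1 and Theorem IV.1, with $a=b$ for $P^*$ and with $a=1$ for $\beta^*$, and solve for $b$. ∎

In particular, no fixed message alphabet gives exponentially small error in a long tandem of sensors, under either criterion.

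## VI. Conclusion

A test with $w$ states and error probabilities $e^{-a}\ge e^{-b}$ needs on the order of $b+b(a+\log b)/w$ measurements, and this many suffice once $w\ge2\log^*b+C$. For sparse recovery, the number of states needed to match unlimited memory up to a constant factor is therefore of order $\log s+\log\log n$ for non-sequential procedures, of order $\log\log s$ for sequential procedures, and constant with idling.

We have not determined the leading constants when memory is the limiting resource. For fixed $w$, our bounds differ by a constant number of iterations of the logarithm, and our constructions do not cover the smallest registers ($w\le6$ for tests and $w\le8$ for sequential procedures). When $w$ grows but stays below $2\log^*b+C$, the bounds may differ by a factor of order $w\log^{(w-6)}b$.
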